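# An exact condition for finite termination in the black-box global solution of mixed-integer bilevel programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Optimistic mixed-integer bilevel programs with continuous functions, compact host sets and at least one continuous upper-level variable are considered. Subproblems are passed to a global solver that returns feasible, approximately optimal points. Mitsos (J Glob Optim 47:557–582, 2010) proved finite termination with an ε-optimal point under a Slater-type assumption, which excludes jumps of the lower-level value function on a level set. Here this assumption is replaced by a strictly weaker gap condition, and an algorithm is given that terminates if and only if the condition holds. No algorithm that sees only function values, through such a solver, can solve a larger class of instances. For every instance, the condition holds for all tolerances once the right-hand side of the lower-level constraints is replaced by almost any affine function of the lower-level objective. For a random piecewise linear right-hand side of arbitrarily small size, a high-probability iteration bound is proved. If the lower-level functions are Lipschitz in the continuous lower-level variables, this bound does not involve the number of upper-level variables. For such right-hand sides its order is optimal, up to logarithms, among methods that store lower-level points.

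**Keywords** Bilevel program · Nonconvex · Global optimization · Mixed-integer · Finite termination · Discontinuous value function

## 1 Introduction

In a bilevel program some of the variables must solve a second optimization problem, whose parameters are the remaining variables. This article treats the optimistic mixed-integer nonlinear case, with no convexity:

$$
\begin{aligned}
F^*=\inf_{u\in U,\ v\in V}\ & F(u,v)\\
\text{s.t. }\ & G(u,v)\le 0,\\
& v\in\arg\min_{w\in V}\{f(u,w): g(u,w)\le 0\}.
\end{aligned}\tag{1}
$$

The vectors $u$ and $v$ collect the continuous and integer variables of the upper and lower level. Several constraints are represented by their maximum, and lower-level constraints that do not involve $u$ are absorbed in $V$. This is the problem class of Mitsos [12], whose $f^u,\mathbf g^u,f^l,\mathbf g^{l,1}$ correspond to $F,G,f,g$.

Global methods for (1) with a nonconvex lower level were developed by Mitsos et al. [13] and Mitsos [12], building on Blankenship and Falk [2]. Theorem 1 of [12] gives finite termination if nearly optimal lower-level Slater points exist at every $u$ in a level set. Djelassi et al. [3] extended the approach to coupling equalities that determine some lower-level variables uniquely and continuously. This family of methods is implemented and compared in [8]. Kleniati and Adjiman [9] assume smooth functions and a regular lower level, and Royset [15] studies a lifted formulation under calmness conditions. Such regularity can be avoided by using structure, for instance purely integer upper-level variables [11] or linear functions [10].

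The Slater-type assumption is restrictive in the mixed-integer case. It forces the lower-level value function to be continuous on the level set [12, Lemma 1]. That function jumps, however, whenever a continuous change of $u$ makes a strictly better integer choice available to the lower level. Example 5.1 shows that the assumption fails on an open set of instances, and that the algorithm of [12] can fail to terminate without it.

This article determines the weakest possible replacement for the assumption and shows that the replacement rarely fails. Under compactness, continuity and the solver model of Sect. 2.1, the results are as follows.

1. An algorithm is given that terminates exactly when a gap condition holds (Theorem 1). Its output has the guarantees of [12], and the assumption of [12] implies the gap condition.
2. No black-box algorithm solves a larger class of instances (Theorem 2). Methods that use derivatives or inspect formulas are outside the scope of this statement.
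3. For every instance and almost every $(r,a)\in\mathbb R^2$, the gap condition holds for all tolerances when $g\le0$ is replaced by $g\le r+af$ (Theorem 3). Varying $r$ alone is not enough.
4. A random piecewise linear right-hand side with values in $[0,\sigma]$ gives an explicit iteration bound for the perturbed program (Theorem 4). Suppose that the objectives are scaled to $[0,1]$, that $f,g$ are Lipschitz in the $n$ continuous lower-level variables, and that $\sigma\le\varepsilon_l$. At a fixed confidence level the bound is then of order $(\ln(18/\varepsilon_l)/(\sigma\varepsilon_u))^n$, where $\varepsilon_u,\varepsilon_l$ are the optimality tolerances. Methods that store lower-level points can need of the order of $(\sigma\varepsilon_u)^{-n}$ points (Proposition 1).

The two bounding procedures adapt known ideas. The lower bound uses the disjunctive relaxation that Mitsos and Tsoukalas [14] employ for generalized semi-infinite programs, assuming that it preserves the optimal value. The upper bound is a target-value problem of the kind used in [4,16,17]. The sufficiency part of Theorem 1 is therefore close to those works. The main contributions are the necessity statement and the perturbation theorems. Generic exactness of the relaxation is known for smooth generalized semi-infinite programs [7]. That result does not cover (1), where the functions are merely continuous and the same function $g$ constrains both $v$ and its competitors $w$.

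Section 2 fixes definitions and assumptions, and Sects. 3 and 4 describe the bounding procedures. Section 5 contains the algorithm, the proofs of sufficiency and necessity, and two examples. Section 6 treats perturbed right-hand sides, and Sect. 7 concludes.

## 2 Definitions and assumptions

Points of $U\times V$ are written $p=(u,v)$, and an infimum over the empty set is $+\infty$. The tolerances $\varepsilon_u,\varepsilon_l$ are positive.

**Definition 1** (*Value functions*) Let
$$
\varphi(u)=\inf\{f(u,w): w\in V,\ g(u,w)\le0\},\qquad
\varphi^\circ(u)=\inf\{f(u,w): w\in V,\ g(u,w)<0\}.
$$

Clearly $\varphi\le\varphi^\circ$.

**Definition 2** (*Approximate solutions*) Let $C=\{p\in U\times V: G(p)\le0,\ g(p)\le0\}$. A point $p\in C$ is *$\varepsilon_l$-feasible* if $f(p)<\varphi(u)+\varepsilon_l$. It is *$\varepsilon$-optimal* if, in addition, $F(p)\le F^*+\varepsilon_u$. The infimum of $F$ over the $\varepsilon_l$-feasible points is denoted $F^\varepsilon$. A *correct answer* is an $\varepsilon$-optimal point or a true statement that (1) is infeasible.

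**Definition 3** (*Relaxed value*) For $\kappa\ge0$ let
$$
c_\kappa(p,w)=\max\{g(u,w),\ f(u,w)-f(p)+\kappa\},\qquad
\mu_\kappa(p)=\min_{w\in V}c_\kappa(p,w).\tag{2}
$$
Let $R_\kappa=\{p\in C:\mu_\kappa(p)\ge0\}$, and let $F^{\rm rel}_\kappa$ be the infimum of $F$ over $R_\kappa$.

### 2.1 Assumptions

The following three assumptions are in force throughout.

**Assumption 1** (*Host sets*) $U=X^u\times Y^u$, where $X^u$ is a compact box with more than one point and $Y^u$ is finite and nonempty. The set $V$ is a nonempty compact subset of $X^l\times Y^l$, where $X^l\subset\mathbb R^n$ is a compact box, $n\ge0$, and $Y^l$ is finite.

The case of finite $U$ is left out because it can be solved by enumeration and needs no Slater-type assumption in [12].

**Assumption 2** (*Functions*) $F,G,f,g$ are continuous on $U\times V$.

**Assumption 3** (*Subproblem solver*) Given a single-level subproblem and $\tau>0$, the solver either correctly reports infeasibility or returns a feasible point whose objective value differs from the optimal value by less than $\tau$.

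As in the analysis of [12], returned points satisfy the constraints exactly.

The functions $c_\kappa$ and $\mu_\kappa$ are uniformly continuous, so $R_\kappa$ is compact. Moreover,
$$
\mu_\kappa(p)>0\iff f(p)<\varphi(u)+\kappa,\qquad
\mu_\kappa(p)\ge0\iff f(p)\le\varphi^\circ(u)+\kappa.\tag{3}
$$
Indeed, $\mu_\kappa(p)>0$ says that no $w$ has $g(u,w)\le0$ and $f(u,w)\le f(p)-\kappa$, and $\varphi(u)$ is attained when finite. The condition $\mu_\kappa(p)\ge0$ says that no $w$ satisfies both inequalities strictly. It follows that $R_\kappa$ contains all feasible points of (1). Hence $F^{\rm rel}_\kappa\le F^*$, and also $F^\varepsilon\le F^*$.

In this notation, Assumption 3 of [12] reads:

> **(S)** There is $\bar\varepsilon>0$ such that $\varphi^\circ(u)=\varphi(u)$ whenever some $(u,v)\in C$ satisfies $F(u,v)\le F^*+\bar\varepsilon$.

It will be replaced by the following condition.

**Definition 4** (*Gap condition*) For $0\le\kappa<\varepsilon_l$, the gap condition is
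$$
F^{\rm rel}_\kappa=+\infty\qquad\text{or}\qquad F^\varepsilon<F^{\rm rel}_\kappa+\varepsilon_u.\tag{4}
$$

The condition is weakest for $\kappa=0$, which is the main case. Positive $\kappa$ is useful in Sect. 6.3.

## 3 Lower bounding procedure

All subproblems of iteration $k$ are solved with a tolerance $\tau_k$, where $0<\tau_k\le\varepsilon_u$ and $\tau_k\to0$. Given $w_1,\dots,w_{k-1}\in V$, the lower bounding problem is
$$
\min_{p\in C}\ F(p)\quad\text{s.t.}\quad c_\kappa(p,w_j)\ge0,\quad j<k.\tag{5}
$$
Each added constraint states that $g(u,w_j)\ge0$ or $f(u,v)\le f(u,w_j)+\kappa$. It can be modeled with one binary variable.

Every point of $R_\kappa$ is feasible in (5). If (5) is infeasible, then $R_\kappa$ is empty and (1) is infeasible. Otherwise let $p_k$ be the returned point and set
$$
\mathrm{LBD}_k=\max\{\mathrm{LBD}_{k-1},\,F(p_k)-\tau_k\},\qquad \mathrm{LBD}_0=-\infty .
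$$
By Assumption 3,
$$
\mathrm{LBD}_k<F^{\rm rel}_\kappa\le F^*.\tag{6}
$$
The next point $w_k$ is the solver's answer to $\min_{w\in V}c_\kappa(p_k,w)$.

## 4 Upper bounding procedure

In [12], upper bounds come from fixing $u$ at the solution of the lower bounding problem. When $\varphi$ jumps, all these values of $u$ may lie on the wrong side of the jump. The upper-level variables are therefore left free here.

A second list $\tilde w_1,\dots,\tilde w_{k-1}\in V$ is kept. Let $q_1=p_1$, and for $k>1$ let $q_k$ be the solver's answer to
$$
\max_{p\in C}\ \min_{j<k}\ c_{\varepsilon_l}(p,\tilde w_j)\quad\text{s.t.}\quad F(p)\le \mathrm{LBD}_k+\varepsilon_u.\tag{7}
$$
This problem is feasible, because $p_k$ satisfies its constraints. Next, $\tilde w_k$ is the solver's answer to $\min_{w\in V}c_{\varepsilon_l}(q_k,w)$. If
$$
c_{\varepsilon_l}(q_k,\tilde w_k)\ge\tau_k,\tag{8}
$$
then $\mu_{\varepsilon_l}(q_k)>0$. By (3), (6) and (7), the point $q_k$ is then $\varepsilon$-optimal.

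## 5 Algorithm

The inputs are $\varepsilon_u$, $\varepsilon_l$, the parameter $\kappa\in[0,\varepsilon_l)$ and the sequence $(\tau_k)$.

**Algorithm 1**

1. **(Initialization)** Set $k=1$ and $\mathrm{LBD}_0=-\infty$.
2. **(Lower bounding)** Solve (5). **IF** it is infeasible **THEN** stop and report that (1) is infeasible. Otherwise record $p_k$ and $\mathrm{LBD}_k$.
3. **(New cut)** Compute $w_k$.
4. **(Upper bounding)** Compute $q_k$ and $\tilde w_k$.
5. **(Termination)** **IF** (8) holds **THEN** stop and return $q_k$ and $\mathrm{LBD}_k$.
6. **(Loop)** Increase $k$ by one and go to Step 2.

Each iteration solves at most four subproblems.

### 5.1 Convergence proof

**Lemma 1** (Limit of the lower bound) *If Algorithm 1 does not stop, then $R_\kappa\ne\emptyset$ and $\mathrm{LBD}_k\to F^{\rm rel}_\kappa$.*

*Proof* Take a subsequence of $(p_k)$ converging to some $\bar p\in C$, and let $j<k$ be consecutive indices of this subsequence. Since $c_\kappa(p_k,w_j)\ge0$,
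$$
\mu_\kappa(p_j)>c_\kappa(p_j,w_j)-\tau_j\ \ge\ c_\kappa(p_j,w_j)-c_\kappa(p_k,w_j)-\tau_j .
$$
The right-hand side tends to zero by uniform continuity. Thus $\bar p\in R_\kappa$. The nondecreasing sequence $\mathrm{LBD}_k$ has a limit of at least $F(\bar p)\ge F^{\rm rel}_\kappa$, and (6) gives the reverse inequality. □

**Lemma 2** (Success of upper bounding) *If an $\varepsilon_l$-feasible point $q$ satisfies $F(q)\le\mathrm{LBD}_{k_0}+\varepsilon_u$ for some $k_0$, then Algorithm 1 stops.*

*Proof* The point $q$ satisfies the constraints of (7) for all $k\ge k_0$. Therefore
$$
c_{\varepsilon_l}(q_k,\tilde w_j)>\mu_{\varepsilon_l}(q)-\tau_k,\qquad k\ge k_0,\ j<k.\tag{9}
$$
Suppose that the algorithm never stops. Then $c_{\varepsilon_l}(q_j,\tilde w_j)<\tau_j$ for all $j$. For consecutive indices $k_0\le j<k$ of a convergent subsequence of $(q_k)$,
$$
\mu_{\varepsilon_l}(q)<c_{\varepsilon_l}(q_k,\tilde w_j)-c_{\varepsilon_l}(q_j,\tilde w_j)+\tau_j+\tau_k .
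$$
The right-hand side tends to zero, whereas $\mu_{\varepsilon_l}(q)>0$ by (3). This is a contradiction. □

**Theorem 1** (Finite termination) *Under Assumptions 1–3, Algorithm 1 stops after finitely many iterations if and only if the gap condition (4) holds. Whenever it stops, its answer is correct.*

*Proof* Correctness was shown in Sects. 3 and 4. A stop in Step 2 implies $F^{\rm rel}_\kappa=+\infty$. A stop in Step 5 implies
$$
F^\varepsilon\le F(q_k)\le\mathrm{LBD}_k+\varepsilon_u<F^{\rm rel}_\kappa+\varepsilon_u .
$$
In both cases (4) holds.

Conversely, suppose that (4) holds and the algorithm does not stop. By Lemma 1, $F^{\rm rel}_\kappa$ is finite, so some $\varepsilon_l$-feasible $q$ has $F(q)<F^{\rm rel}_\kappa+\varepsilon_u$. Lemma 1 also gives $F(q)\le\mathrm{LBD}_k+\varepsilon_u$ for large $k$. This contradicts Lemma 2. □

**Corollary 1** (Comparison with the Slater-type assumption) *Let $\kappa=0$. The gap condition holds for all tolerances if $R_0$ is empty, or if $\varphi^\circ(u^\circ)=\varphi(u^\circ)$ at one minimizer $(u^\circ,v^\circ)$ of $F$ over $R_0$. In particular, it holds under (S).*

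*Proof* The first case is part of (4). In the second case, (3) shows that $(u^\circ,v^\circ)$ is feasible in (1), so $F^\varepsilon\le F^*\le F^{\rm rel}_0$. Any minimizer over $R_0$ lies in $C$ and has objective value at most $F^*$, so (S) applies to it. □

### 5.2 Necessity of the gap condition

Fix the host sets and the tolerances. An instance is identified with the vector $D=(F,G,f,g)$ of its functions, and distances between instances are measured in the supremum norm. The arguments below are unchanged if $D$ lists the individual constraints instead of their maxima.

**Definition 5** (*Black-box algorithm*) A black-box algorithm learns about $D$ only by submitting subproblems
$$
\min_{z\in Q}\ \Phi\big(z,D(\pi_1(z)),\dots,D(\pi_d(z))\big)\quad\text{s.t.}\quad \big(z,D(\pi_1(z)),\dots,D(\pi_d(z))\big)\in\Gamma
$$
to a solver satisfying Assumption 3. Here $Q$ is a compact subset of a Euclidean space, $\Gamma$ is closed, and $\Phi$ and $\pi_i:Q\to U\times V$ are continuous. These objects, the number $d$ and the tolerance may depend arbitrarily on earlier answers. Together with a point $z$, the solver reports the values $D(\pi_i(z))$.

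The definition covers exact function evaluations, logical constraints and any finite number of copies of the variables. It covers Algorithm 1 and the subproblems (5)–(7) and (9) of [12], but not the KKT-based variant in [12]. The proof below rests on the principle that a finite computation can certify only what survives small perturbations. That principle also underlies quasi-decision procedures for real formulas [6].

**Lemma 3** (Stability of answers) *For every finite run on $D$ there are a finite set $\Sigma\subset U$ and $\rho>0$ with the following property. All solver answers of the run are valid for every instance $D'$ with $\|D'-D\|<\rho$ and $D'=D$ on $\Sigma\times V$.*

*Proof* Fix one subproblem. Suppose that $D_i\to D$ and that $z_i$ is feasible for $D_i$. A subsequence of $(z_i)$ converges to a point feasible for $D$, and the objective values converge along it. Hence infeasibility persists near $D$, and so does every strict lower bound on the optimal value.

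Let $\Sigma$ consist of the upper-level parts of all $\pi_i(z)$, for all returned points $z$. If $D'=D$ on $\Sigma\times V$, each returned point remains feasible and has the same reported values. Its objective value minus $\tau$ is a strict lower bound for $D$, and therefore for all nearby $D'$. The run has finitely many subproblems, so one $\rho$ serves for all of them. □

**Lemma 4** (A hidden feasible point) *Let $p^\circ=(u^\circ,v^\circ)\in R_0$, let $\Sigma\subset U$ be finite, and let $\rho>0$. There is an instance $D'$ with $\|D'-D\|<\rho$, $D'=D$ on $\Sigma\times V$, and $F^*(D')<F(p^\circ)$.*

*Proof* For $\lambda>0$ define a function on $V$ by
$$
\hat D(w)=\big(F(u^\circ,w)-\lambda,\ \ G(u^\circ,w),\ \ f(u^\circ,w),\ \ g(u^\circ,w)+\lambda\|w-v^\circ\|^2\big).
$$
Choose $\lambda$ so that $\|\hat D-D(u^\circ,\cdot)\|<\rho/2$. Since $U$ has no isolated points, there is $u'\in U\setminus\Sigma$ with $\|D(u',\cdot)-D(u^\circ,\cdot)\|<\rho/2$. Take a continuous $\chi:U\to[0,1]$ with $\chi(u')=1$ and $\chi=0$ on $\Sigma$, and set
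$$
D'(u,w)=D(u,w)+\chi(u)\big(\hat D(w)-D(u',w)\big).
$$
Then $\|D'-D\|<\rho$, $D'=D$ on $\Sigma\times V$, and $D'(u',\cdot)=\hat D$.

The point $(u',v^\circ)$ satisfies the upper- and lower-level constraints of $D'$. Let $w$ have a smaller lower-level objective value at $u'$. Then $w\ne v^\circ$ and $f(u^\circ,w)<f(p^\circ)$. Since $\mu_0(p^\circ)\ge0$, it follows that $g(u^\circ,w)\ge0$, and the added quadratic term makes $w$ infeasible. Thus $(u',v^\circ)$ is feasible in the bilevel program $D'$, with objective value $F(p^\circ)-\lambda$. □

**Theorem 2** (Maximality) *Under Assumptions 1–3, consider a black-box algorithm that never gives an incorrect answer on an instance satisfying (4) with $\kappa=0$. If some run on an instance $D$ stops with a correct answer, then $D$ satisfies (4) with $\kappa=0$.*

*Proof* It may be assumed that $F^{\rm rel}_0(D)$ is finite. Let $p^\circ$ attain it.

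The map $D\mapsto F^{\rm rel}_0(D)$ is lower semicontinuous. Indeed, if $D_i\to D$, the corresponding functions $\mu_0$ converge uniformly, so every accumulation point of a sequence $p_i\in R_0(D_i)$ lies in $R_0(D)$.

Take $\Sigma$ and $\rho$ from Lemma 3. If the answer is a point, add its upper-level part to $\Sigma$. Decrease $\rho$ so that $F_0^{\rm rel}(D')>F_0^{\rm rel}(D)-\varepsilon_u$ whenever $\|D'-D\|<\rho$. The instance $D'$ of Lemma 4 then satisfies
$$
F^\varepsilon(D')\le F^*(D')<F^{\rm rel}_0(D)<F^{\rm rel}_0(D')+\varepsilon_u ,
$$
so the gap condition holds for $D'$. The given run is also a run on $D'$, and its answer must be correct for $D'$. As $D'$ is feasible, the answer is a point $q$. The two instances agree at $q$, so
$$
F(q)\le F^*(D')+\varepsilon_u<F^{\rm rel}_0(D)+\varepsilon_u .
$$
The answer is also correct for $D$, which gives $F^\varepsilon(D)\le F(q)$. This proves (4). □

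Thus no black-box algorithm solves all instances of a class strictly larger than the class solved by Algorithm 1 with $\kappa=0$.

### 5.3 Illustrative examples

In both examples $G\equiv-1$, $\kappa=0$ and $\varepsilon_u,\varepsilon_l<1$.

*Example 5.1* Let $U=[-1,1]$, $V=\{-1,0,1\}$ and
$$
F(u,v)=u+3v,\qquad f(u,w)=-w,\qquad g(u,w)=u+2w-2 .
$$
The lower level chooses $1$ for $u\le0$ and $0$ for $u>0$. Hence $F^*=0$, and this value is not attained. Here $R_0=([-1,0]\times\{1\})\cup([0,1]\times\{0\})$, so $F^{\rm rel}_0=0$. The gap condition holds and Algorithm 1 terminates.

The algorithm of [12] does not terminate when its subproblems are solved exactly. As long as its iterates satisfy $u\le0$, it stores only $w=1$, with boxes contained in $[-1,0]$. Its cuts act on the interiors of the boxes, so $(0,-1)$ remains feasible in its lower bounding problem. The next iterate therefore again has $u\le0$. All lower bounds are at most $-3$, and all upper bounds are at least $2$.

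Furthermore, (S) fails for every instance within distance $0.1$ of this one. For such an instance, $g(\cdot,1)$ has a zero $u_0\in[-0.1,0.1]$, where $\varphi(u_0)\le-0.9$ and $\varphi^\circ(u_0)\ge-0.1$. The point $(u_0,-1)\in C$ has objective value at most $-2.8$. On the other hand $F^*\ge-1.1$, since $-1$ is never optimal in the lower level. So $u_0$ belongs to the level set in (S).

*Example 5.2* Let $U=[-1,1]$, $V=\{0,1\}$, $|r|<1$ and
$$
F(u,v)=v,\qquad f(u,w)=-w,\qquad g(u,w)=u-r .
$$
Every $\varepsilon_l$-feasible point has $v=1$, while $(r,0)\in R_0$. Thus $F^\varepsilon=1$ and $F^{\rm rel}_0=0$, and the gap condition fails for every such $r$. The formulas show that both lower-level choices become infeasible at the same $u$, but finitely many solver answers cannot establish this. In particular, a constant shift of the right-hand side does not in general restore the gap condition.

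## 6 Perturbed right-hand sides

By Theorem 2, a black-box method can dispense with the gap condition only if the problem is changed. A small change suffices. For a continuous function $\psi$ on the range of $f$, let $P(\psi)$ be program (1) with $g$ replaced by
$$
g^\psi(u,w)=g(u,w)-\psi(f(u,w)).\tag{10}
$$
A superscript $\psi$ marks objects belonging to $P(\psi)$. If $0\le\psi\le\sigma$, the lower-level constraints receive a feasibility tolerance of at most $\sigma$, which varies with the lower-level objective value. This dependence makes it possible to tighten the constraint for all substantially better competitors of a point without tightening it for the point itself.

### 6.1 Affine right-hand sides

**Theorem 3** (Termination for almost every affine perturbation) *For every instance satisfying Assumptions 1 and 2 there is a Lebesgue null set $Z\subset\mathbb R^2$ with the following property. If $(r,a)\notin Z$ and $\psi(t)=r+at$, then $P(\psi)$ satisfies (4) for all $\varepsilon_u>0$ and all $\varepsilon_l>\kappa\ge0$. Under Assumption 3, Algorithm 1 therefore terminates on $P(\psi)$.*

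*Proof* Write $\theta=(r,a)$ and
$$
m_t(\theta,u)=\min_{w\in V}\max\{g^\psi(u,w),\,f(u,w)-t\}.
$$
This function is continuous, and nonincreasing in $t$. Also $\mu^\psi_\kappa(p)=m_{f(p)-\kappa}(\theta,u)$.

Fix rational numbers $T$ and $t_1<t_2<t_3$. Call $p$ *admissible* for $\theta$ if $p\in C^\psi$, $F(p)\le T$ and $t_2\le f(p)\le t_3$. Let $A$ be the set of $\theta$ that have an admissible point with $m_{t_2}(\theta,u)\ge0$. Let $B$ be the set of $\theta$ that have an admissible point with $m_{t_1}(\theta,u)>0$. By compactness of $U\times V$, the set $A$ is closed and $B$ is a countable union of compact sets.

Let $\theta\in A$, with corresponding point $p$, and let $\lambda>0$. Replacing $\theta$ by $\theta+\lambda(-t_2,1)$ adds $\lambda(t_2-f)$ to $g^\psi$. The point $p$ remains admissible, because $f(p)\ge t_2$. Every $w$ with $f(u,w)\le t_1$ had $g^\psi(u,w)\ge0$ before the change, and has $g^\psi(u,w)>0$ after it. Hence $\theta+\lambda(-t_2,1)\in B$. It follows that $A\setminus B$ meets every line with direction $(-t_2,1)$ at most once. By Fubini's theorem it is a null set. Let $Z$ be the union of these countably many null sets.

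Now let $\theta\notin Z$, and let the tolerances and $\kappa$ be given. If $R^\psi_\kappa$ is empty, (4) holds. Otherwise let $p$ minimize $F$ over $R^\psi_\kappa$, and choose rationals with
$$
F(p)<T<F(p)+\varepsilon_u,\qquad f(p)-\varepsilon_l<t_1<t_2<f(p)-\kappa,\qquad f(p)<t_3<t_1+\varepsilon_l .
$$
The point $p$ shows that $\theta\in A$, so $\theta\in B$. Let $q=(u',v')$ be a corresponding admissible point. Since $f(q)-\varepsilon_l<t_1$, one has $\mu^\psi_{\varepsilon_l}(q)\ge m_{t_1}(\theta,u')>0$. Thus $q$ is $\varepsilon_l$-feasible for $P(\psi)$, and $F(q)\le T<F(p)+\varepsilon_u$. □

For example, if $0\le f\le1$, drawing $(r,a)$ uniformly from $[0,\sigma/2]^2$ gives $0\le\psi\le\sigma$ and termination with probability one.

### 6.2 Number of iterations

Let $N(\delta)$ be the least number of sets that cover $V$ such that, for every $u\in U$, both $f(u,\cdot)$ and $g(u,\cdot)$ vary by at most $\delta$ on each set. By uniform continuity, $N(\delta)$ is finite for $\delta>0$.

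An instance is said to have *margin $\delta$* if, for every $p\in C$ with $\mu_\kappa(p)\ge-\delta$, there is $q\in C$ with
$$
\mu_{\varepsilon_l}(q)\ge\delta,\qquad F(q)\le F(p)+\varepsilon_u/2 .
$$
A positive margin implies (4), as is seen by taking for $p$ a minimizer over $R_\kappa$, if this set is nonempty. The next lemma is a covering argument of the kind used for semi-infinite programs, see, e.g., [18].

**Lemma 5** (Iteration count) *If the instance has margin $\delta>0$ and $\tau_k\le\min\{\delta/4,\varepsilon_u/2\}$ for all $k$, then Algorithm 1 stops within $2N(\delta/2)+1$ iterations.*

*Proof* Fix a cover with $N=N(\delta/2)$ sets. For every $p$, the functions $c_\kappa(p,\cdot)$ and $c_{\varepsilon_l}(p,\cdot)$ vary by at most $\delta/2$ on each set.

If $\mu_\kappa(p_k)<-\delta$, then $c_\kappa(p_k,w_k)<-3\delta/4$, while $c_\kappa(p_k,w_j)\ge0$ for $j<k$. So $w_k$ shares no set of the cover with an earlier $w_j$. This happens at most $N$ times. Unless the algorithm stops first, there is therefore $k_0\le N+1$ with $\mu_\kappa(p_{k_0})\ge-\delta$.

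Let $q$ be the point that the margin property assigns to $p_{k_0}$. Then $F(q)\le\mathrm{LBD}_{k_0}+\varepsilon_u$, and (9) gives $c_{\varepsilon_l}(q_k,\tilde w_j)>3\delta/4$ for $k\ge k_0$ and $j<k$. If iteration $k\ge k_0$ does not stop, then $c_{\varepsilon_l}(q_k,\tilde w_k)<\delta/4$. So $\tilde w_k$ shares no set with an earlier $\tilde w_j$. This also happens at most $N$ times, and the algorithm stops by iteration $k_0+N$. □

For the rest of this subsection, assume the scaling and parameter ranges
$$
0\le F\le1,\qquad 0\le f\le1,\qquad \varepsilon_u\le1,\qquad 0<\sigma\le\varepsilon_l\le1,\qquad \kappa\le\varepsilon_l/2.\tag{11}
$$
Put
$$
\eta=\varepsilon_l/6,\qquad I=\lceil1/\eta\rceil,\qquad \Lambda=\ln(18/\varepsilon_l),\qquad s=\sigma/(2\Lambda).
$$
Let $\zeta,\xi_0,\dots,\xi_I$ be independent exponential random variables with mean $s$, each conditioned to be at most $\sigma/2$. Define $\psi$ on $[0,I\eta]$ by linear interpolation of the values
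$$
\psi(i\eta)=\zeta+\xi_i,\qquad i=0,\dots,I.\tag{12}
$$
Then $0\le\psi\le\sigma$, and $\psi$ has Lipschitz constant at most $\sigma/(2\eta)\le3$.

**Lemma 6** (Probability of a margin) *Under (11) and (12), for $0<\delta\le\eta$, the program $P(\psi)$ has margin $\delta$ with probability at least $1-160\Lambda\delta/(\sigma\varepsilon_u)$.*

The proof has two main steps. Lowering $\zeta$ tightens the constraint for all points at once. Raising two adjacent $\xi_i$ then restores the feasibility of a candidate without helping its competitors. Attending only to the first interval that contains a candidate avoids a factor $I$ in the probability. This use of one common and many individual noise terms is borrowed from the sparse vector technique of differential privacy [5, Sect. 3.6].

*Proof* Let $\mathbb P_0$ be the law of $(\zeta,\xi_0,\dots,\xi_I)$ without the conditioning, and fix $T\in\mathbb R$. For $0\le i<I$ and real $\alpha,\gamma$, let $E_i(\alpha,\gamma)$ be the event that some $p=(u,v)\in U\times V$ satisfies
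$$
\begin{gathered}
G(p)\le0,\qquad F(p)\le T,\qquad i\eta\le f(p)\le(i+1)\eta,\qquad g^\psi(p)\le\alpha,\\
g^\psi(u,w)\ge\gamma\quad\text{for all }w\in V\text{ with }f(u,w)<(i-4)\eta .
\end{gathered}
$$
These conditions make sense for all real parameter vectors. By compactness they define a closed set of such vectors. Put $E(\alpha,\gamma)=\bigcup_iE_i(\alpha,\gamma)$. The first goal is
$$
\mathbb P_0\big(E(0,-\delta)\setminus E(0,\delta)\big)\le10\delta/s.\tag{13}
$$

*Step 1.* Subtracting $2\delta$ from $\zeta$ adds $2\delta$ to $g^\psi$, and so maps $E(0,-\delta)$ onto $E(2\delta,\delta)$. The laws of $\zeta$ and $\zeta-2\delta$ have total variation distance $1-e^{-2\delta/s}$. Hence
$$
\mathbb P_0(E(0,-\delta))\le\mathbb P_0(E(2\delta,\delta))+2\delta/s.\tag{14}
$$

*Step 2.* Let $H_i$ be the event that $E_j(2\delta,\delta)$ fails for all $j<i$ of the same parity as $i$. It is determined by $\zeta,\xi_0,\dots,\xi_{i-1}$. Fix these variables. The events $E_i(\cdot,\cdot)$ then depend only on $(\xi_i,\xi_{i+1})$, and their condition on $w$ does not involve this pair.

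Adding $2\delta$ to both $\xi_i$ and $\xi_{i+1}$ lowers $g^\psi(p)$ by $2\delta$ whenever $i\eta\le f(p)\le(i+1)\eta$. This translation therefore maps $E_i(2\delta,\delta)$ into $E_i(0,\delta)$. On the nonnegative quadrant it multiplies the density by $e^{-4\delta/s}$. Integration gives
$$
\mathbb P_0\big(H_i\cap E_i(0,\delta)\big)\ge e^{-4\delta/s}\,\mathbb P_0\big(H_i\cap E_i(2\delta,\delta)\big).
$$
Write $J_i=H_i\cap E_i(2\delta,\delta)$. Since $E_i(0,\delta)\subset E_i(2\delta,\delta)$, it follows that
$$
\mathbb P_0\big(J_i\setminus E_i(0,\delta)\big)\le(4\delta/s)\,\mathbb P_0(J_i).
$$
The events $J_i$ of one parity are disjoint, so $\sum_i\mathbb P_0(J_i)\le2$. Their union over all $i$ is $E(2\delta,\delta)$. Consequently
$$
\mathbb P_0(E(2\delta,\delta))\le\mathbb P_0(E(0,\delta))+8\delta/s .
$$
Together with (14) and the inclusion $E(0,\delta)\subset E(0,-\delta)$, this proves (13).

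*Step 3.* Suppose that the margin property of $P(\psi)$ fails at a point $p=(u,v)$. Let $T$ be the least multiple of $\varepsilon_u/2$ with $T\ge F(p)$, and choose $i<I$ with $i\eta\le f(p)\le(i+1)\eta$. If $f(u,w)<(i-4)\eta$, then
$$
f(u,w)-f(p)+\kappa<-4\eta+3\eta\le-\delta .
$$
For such $w$, the inequality $\mu^\psi_\kappa(p)\ge-\delta$ forces $g^\psi(u,w)\ge-\delta$. Thus $E(0,-\delta)$ occurs for this $T$.

Suppose that some $E_j(0,\delta)$ occurred as well, with point $q=(u',v')$. Then $q\in C^\psi$, and every $w$ would satisfy either $g^\psi(u',w)\ge\delta$ or
$$
f(u',w)-f(q)+\varepsilon_l\ge(j-4)\eta-(j+1)\eta+6\eta\ge\delta .
$$
This would give $\mu^\psi_{\varepsilon_l}(q)\ge\delta$ and $F(q)\le T\le F(p)+\varepsilon_u/2$, contrary to the choice of $p$. Hence the event in (13) occurs for one of at most $2/\varepsilon_u+2\le4/\varepsilon_u$ values of $T$.

Finally, there are $I+2\le9/\varepsilon_l$ random variables. Under $\mathbb P_0$ each exceeds $\sigma/2$ with probability $e^{-\Lambda}=\varepsilon_l/18$. The conditioning event thus has probability at least $1/2$, and the margin fails with probability at most
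$$
2\cdot\frac4{\varepsilon_u}\cdot\frac{10\delta}{s}=\frac{160\Lambda\delta}{\sigma\varepsilon_u}.\qquad\square
$$

**Theorem 4** (Iteration bound without a Slater-type assumption) *Let Assumptions 1–3 and (11) hold, and let $\psi$ be drawn as in (12). Then Algorithm 1 terminates on $P(\psi)$ with probability one. Further, let $0<\beta<1$, put $\delta=\beta\sigma\varepsilon_u/(160\Lambda)$, and suppose that $\tau_k\le\delta/4$ for all $k$. With probability at least $1-\beta$, the algorithm stops within*
$$
2N(\delta/8)+1
$$
*iterations, where $N$ refers to the unperturbed functions. If $X^l=[0,1]^n$ and $f,g$ are Lipschitz in the continuous lower-level variables with constant $L>0$ in the maximum norm, this number is at most*
$$
2\,|Y^l|\left\lceil\frac{1280\,L\,\ln(18/\varepsilon_l)}{\beta\,\sigma\,\varepsilon_u}\right\rceil^{n}+1 .
$$

*Proof* Letting the margin in Lemma 6 tend to zero shows that $P(\psi)$ has a positive margin with probability one. Theorem 1 then gives termination.

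The stated $\delta$ satisfies $\delta\le\eta$ and $\delta/4\le\varepsilon_u/2$. By Lemma 6, $P(\psi)$ has margin $\delta$ with probability at least $1-\beta$. If $f$ and $g$ vary by at most $\delta/8$ on a set, then $g^\psi$ varies by at most $\delta/8+3\delta/8=\delta/2$ on it. So $N^\psi(\delta/2)\le N(\delta/8)$, and Lemma 5 applies. For the last claim, divide $X^l$ into cubes of side at most $\delta/(8L)$, separately for each element of $Y^l$. □

The power of $\sigma\varepsilon_u$ cannot be lowered within the usual discretization framework. Say that a method *stores lower-level points* if it has the following two properties:

- Its lower bounds are valid for the minimization of $F$ over a subset of $C^\psi$, from which $(u,v)$ is excluded only when a stored point $w$ satisfies $g^\psi(u,w)\le0$ and $f(u,w)<f(u,v)$.
- It returns a point only when that point is $\varepsilon_l$-feasible and its objective value exceeds such a lower bound by at most $\varepsilon_u$.

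Algorithm 1 and the basic algorithm of [12] are of this kind. Each adds one such point per iteration.

**Proposition 1** (Lower bound) *Let $n\ge1$, $\varepsilon_u\le1/4$ and $0<\sigma\le\varepsilon_l\le1$. There is an instance with $0\le F,f\le1$, $X^l=[0,1]^n$, $|Y^l|=2$ and $L=1$ with the following property. For every $\psi$ with $0\le\psi\le\sigma$, a method that stores lower-level points needs at least $(8\sigma\varepsilon_u)^{-n}$ of them to solve $P(\psi)$.*

*Proof* Let $u=(x,z)\in[0,1]^n\times[0,1]$ and $v=(x',y)\in[0,1]^n\times\{0,1\}$. Set
$$
F=z,\qquad G=y,\qquad f=1-y,\qquad g=y\big(\|x'-x\|_\infty+4\sigma z-\sigma\big)-(1-y).
$$
In $P(\psi)$, the lower level can choose $y=1$ exactly when
$$
z\le z^*:=\frac{\sigma+\psi(0)}{4\sigma}\in[1/4,1/2].
$$
The upper-level constraint requires $y=0$. So $P(\psi)$ is feasible, and all its $\varepsilon_l$-feasible points have $z>z^*$. The final lower bound must therefore exceed $z^*-\varepsilon_u\ge0$.

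For every $x\in[0,1]^n$, the points with $u=(x,z^*-\varepsilon_u)$ and $y=0$ lie in $C^\psi$ and must have been excluded. This requires a stored point $(x',1)$ with $\|x'-x\|_\infty\le4\sigma\varepsilon_u$. Cubes of side $8\sigma\varepsilon_u$ around the stored points thus cover $[0,1]^n$. Comparing volumes gives the claim. □

### 6.3 Relation to the unperturbed program

Small lower-level feasibility tolerances can change the solution of a bilevel program substantially [1]. With $\kappa>0$, the output for $P(\psi)$ nevertheless has the following guarantees in terms of (1).

**Proposition 2** *Let $0<\kappa<\varepsilon_l$, and let $p^*$ be feasible in (1). Then $\sigma_0=\mu_\kappa(p^*)$ is positive. If $0\le\psi\le\sigma\le\sigma_0$ and Algorithm 1 stops on $P(\psi)$, then it returns a point $q=(u,v)$ with*
$$
G(q)\le0,\qquad g(q)\le\sigma,\qquad f(q)<\varphi(u)+\varepsilon_l,\qquad F(q)<F(p^*)+\varepsilon_u .
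$$

*Proof* Positivity of $\sigma_0$ follows from (3). Since $0\le\psi\le\sigma_0$, one has $p^*\in C^\psi$ and $\mu_\kappa^\psi(p^*)\ge\mu_\kappa(p^*)-\sigma_0=0$. Thus $p^*\in R_\kappa^\psi$. The algorithm cannot stop in Step 2, and (6) and (7) give the last inequality. The first two follow from $q\in C^\psi$. The third follows from $\varphi^\psi\le\varphi$. □

The point $p^*$ may be chosen with $F(p^*)$ arbitrarily close to $F^*$. The threshold $\sigma_0$ depends on this choice and on the instance, and the algorithm does not verify that $\sigma\le\sigma_0$.

## 7 Conclusions

For optimistic mixed-integer bilevel programs satisfying Assumptions 1–3, the Slater-type assumption in the termination theorem of [12] was replaced by the gap condition. This condition is necessary and sufficient for termination of Algorithm 1, and no black-box algorithm solves a larger class. It allows discontinuous value functions and unattained infima. It holds after almost every perturbation in a two-parameter family, and a random piecewise linear perturbation yields an explicit iteration bound.

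The bounds count calls to a global solver and not the work within those calls. No numerical study was carried out. Open questions include whether the logarithm in Theorem 4 can be removed, and which condition takes the place of (4) when subproblems may use derivatives.
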